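# Limit order microstructure noise on a tick grid: Optimal tail estimation and near-optimal volatility estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the tail parameter $\alpha$ of one-sided microstructure noise can be estimated nonparametrically from quotes rounded to a fixed tick, although the integrated volatility is then not identified. The efficient price is a continuous Itô semimartingale with nondegenerate Itô volatility that reaches the grid. The i.i.d. noise has density $\alpha\eta v^{\alpha-1}(1+O(v))$ at zero, with $\alpha$ in a known compact range. The minimax rate for $\alpha$ is $n^{-1/(\alpha+4)}$, and an adaptive estimator based on ties of block minima attains it. For $\alpha<2$, smoother densities and ticks $\tau\le(\log n)^{-2}$, we also determine the minimax rate for integrated volatility, adaptively and up to a factor $\sqrt{\log n}$. The fast rate $n^{-1/(\alpha+2)}$ is lost once the tick is of larger order than this rate.

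*Keywords:* High-frequency data; Minimax rate; One-sided noise; Rounding

## 1. Introduction

Consider ask quotes recorded on a grid with tick size $\tau>0$,

$$Y_i=\tau\Big\lceil \frac{X_{i/n}+\epsilon_i}{\tau}\Big\rceil,\qquad i=1,\dots,n,\qquad \epsilon_i\overset{iid}{\sim}F,\quad \epsilon_i>0, \tag{1}$$

where $(X_t)$ is a latent efficient price and $F(v)\sim\eta v^\alpha$ as $v\downarrow0$. Without rounding and with $\alpha=1$, this is the limit order microstructure noise (LOMN) model of Bibinger et al. (2016). They obtain the optimal rate $n^{-1/3}$ for the integrated volatility $IV=\int_0^1\sigma_t^2dt$, compared with $n^{-1/4}$ under regular noise (Gloter and Jacod, 2001). Bibinger (2024) and Bibinger et al. (2024) treat spot volatility and jumps.

Bibinger, Grüber and Jirak (2026) let $\alpha$ depend on the asset and estimate it in a Gamma model. Most of their estimates lie below one, and a balancing argument leads them to the rate $n^{-1/(\alpha+2)}$ for $IV$. They leave nonparametric estimation of $\alpha$ and adaptive volatility estimation open. The tick grid is visible in their QQ-plots, but it is not part of their theory.

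The grid raises a basic question, because $\alpha$ describes the noise on scales far below one tick. Earlier work on rounding concerns the volatility. Delattre and Jacod (1997) and Rosenbaum (2009) study pure rounding with shrinking ticks. For noise followed by rounding, Li and Mykland (2007) show that the two-scales estimator targets the volatility of $\mathbb E[Y|X]$, which the data do not distinguish from that of $X$. To our knowledge, no results exist for rounded one-sided noise.

Our main result is that **at a fixed tick, $\alpha$ is identified and its minimax rate is $n^{-1/(\alpha+4)}$** (Theorems 1 and 2). It requires the price to reach the grid and assumes the noise class of Hall and Welsh (1984). In that class, direct observation of the noise would give the rate $n^{-1/(\alpha+2)}$.

We then ask how much of the speed advantage of LOMN survives rounding. Let $\alpha<2$, let $v^{1-\alpha}F'(v)$ have $s\ge2$ bounded derivatives, and let $\tau\le(\log n)^{-2}$. Up to a factor $\sqrt{\log n}$, the minimax rate for $IV$ is

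$$n^{-1/(\alpha+2)}\ \vee\ n^{-1/4}\tau^{(2-\alpha)/4}\ \vee\ \tau^{s+1},$$

and it is attained without knowledge of the noise law (Theorems 3 and 4).

## 2. Model with Rounded Limit Order Microstructure Noise

Fix $K\ge2$. The price lives on a filtration $(\mathcal F_t)$, and the noise is independent of $\mathcal F_1$.

**(P)** $X_t=X_0+\int_0^ta_sds+\int_0^t\sigma_sdW_s$ with $|a|\le K$ and $1/K\le\sigma\le K$. The volatility is a continuous Itô process with coefficients bounded by $K$. Leverage is allowed.

**(N)** On $(0,1/K]$ the noise has a density $f$ with $|f(v)/(\alpha\eta v^{\alpha-1})-1|\le Kv$. Here $\eta\in[1/K,K]$, and $\alpha$ lies in a known interval $[\alpha_0,\alpha_1]\subset(0,\infty)$.

Condition (N) covers Gamma noise and does not restrict $F$ away from zero.

We use blocks $B_k=\{km+1,\dots,(k+1)m\}$, $0\le k<M=\lfloor n/m\rfloor$, of duration $h=m/n$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the noise up to time $t$. Constants $c,C$ and the symbols $\lesssim,\asymp,o,O_{\mathbb P},o_{\mathbb P}$ are uniform over the noise class. "With high probability" (w.h.p.) means with probability tending to one in the same uniform sense.

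For small $h$, $\varrho\ge\sqrt h$ and $j\ge1$, standard martingale inequalities give

$$\mathbb P\Big(\sup_{|t'-t|\le5h}|X_{t'}-X_t|>\varrho\Big)\lesssim h^{-1}e^{-c\varrho^2/h},\qquad \Big\|\sup_{t\le t'\le t+5h}|X_{t'}-X_t-\sigma_t(W_{t'}-W_t)|\Big\|_j\lesssim h. \tag{2}$$

On the window $[t,t+5h]$, both bounds also hold conditionally on $\mathcal G_t$.

In Sections 3 and 4 the tick is fixed. Let $v_t=\tau\lceil X_t/\tau\rceil-X_t$ be the distance to the next grid point, and let $\Omega_0$ be the event that $X$ visits $\tau\mathbb Z$ before time 1. Under (P) the local time is jointly continuous (Revuz and Yor, 1999, Theorem VI.1.7), so $X$ has a continuous occupation density. Let $L$ be the sum of its values over the grid. By Girsanov's theorem and a time change, $L>0$ a.s. on $\Omega_0$. For bounded $g$ with compact support,

$$\lim_{r\downarrow0}\frac1r\int_0^1g(v_t/r)\,dt=L\int_0^\infty g\quad\text{a.s.},\qquad \mathbb E\int_0^1\mathbf 1\{v_t\le r\}\,dt\lesssim r. \tag{3}$$

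The second bound is Itô's formula for the periodic function with second derivative $\mathbf 1\{v\le r\}-r/\tau$.

We write $\mathsf d^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. It is jointly convex, subadditive over products and bounded by relative entropy. Along a parametric path, $\mathsf d$ is at most the integral of the square root of the Fisher information.

## 3. Tail Parameter Estimation

Let $N_k$ be the number of quotes in $B_k$ that equal the block minimum. When the price is at a small distance $v$ below a grid point, $N_k\approx m\eta v^\alpha$. Hence $N_k^{1/\alpha}$ is proportional to $v$, and its volatility does not depend on its level. Every other power of $N_k$ has a level-dependent volatility. We estimate $\alpha$ by finding the power that removes this dependence.

Since $\sigma$ varies, levels must be compared at nearby times. For an integer $q$, put $S_k=N_k/q$ and $\mathbf 1_k=\mathbf 1\{1\le S_k\le4\}$, and centre recursively:

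$$w_k=\mathbf 1_k(S_k-\bar S_k),\qquad \bar S_{k+1}=\bar S_k+w_k/q,\qquad \bar S_0=1.$$

Then $\bar S_k\in[1,4]$ for all $k$. With $m=\lfloor n/q^3\rfloor$, define

$$\Psi(\theta)=\sum_{k=0}^{M-5}w_k\big(S_{k+3}^\theta-S_{k+2}^\theta\big)\big(S_{k+4}^\theta-S_{k+1}^\theta\big).$$

The product of nested increments is the noise correction of Zhou (1996). Let $\hat\theta$ be the smallest minimizer of $|\Psi|$ on $\Theta=[1/\alpha_1,1/\alpha_0]$, and set $\hat\alpha=1/\hat\theta$.

To choose $q$, first compute $\hat\pi=h\sum_k\mathbf 1_k$ with the pilot values $m_0=\lceil n^{\alpha_0/(4+2\alpha_0)}\rceil$ and $q_0=\lceil\log^2n\rceil$. Let $\tilde\alpha$ be $\log(q_0/m_0)/\log\hat\pi$, truncated to $[\alpha_0,\alpha_1]$, with $\tilde\alpha=\alpha_0$ if this is undefined. Take $q$ to be the largest power of two not exceeding $n^{1/(\tilde\alpha+4)}$.

For deterministic $m$ and $q$, write

$$p=q/m,\qquad r=(p/\eta)^{1/\alpha},\qquad U_t=v_t/r,\qquad J=[c_0,1/c_0],\quad c_0=8^{-1/\alpha_0}.$$

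**Lemma 1.** *Assume (P), (N), $q\ge\log^2n$, $p\to0$ and $\sqrt h\log n=o(r)$. W.h.p., for all $k$ simultaneously:*

*(i) if $\mathbf 1_k=1$, then $U_{kh}\in J$;*

*(ii) if $U_{kh}\in J$, then the minimum on $B_k$ is $X_{kh}+v_{kh}$, and $S_k=U_{kh}^\alpha+o(1)$.*

*Moreover, $\mathbb E\#\{k:U_{kh}\in J\}\lesssim r/h$ and $h\sum_k\mathbf 1_k\ge cLr-o_{\mathbb P}(r)$.*

**Proof.** By (2), we may assume that $X$ moves by at most $\varrho=\sqrt h\log n$ within time $5h$. Let $y$ be the smallest grid point not below $X_{kh}-\varrho$, and put $d=y-X_{kh}$. No quote in $B_k$ is below $y$. The number of quotes equal to $y$ lies between the numbers of $i\in B_k$ with $\epsilon_i\le d-\varrho$ and with $\epsilon_i\le d+\varrho$. By Bernstein's inequality, conditionally on $X$, these numbers equal $mF(d\mp\varrho)(1+o(1))+o(q)$ for all $k$ w.h.p.

- If $d/r\in J$, then $d=v_{kh}$, and (ii) follows from (N).
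- If $d/r>1/c_0$, then $S_k\ge8-o(1)$.
- If $d/r<c_0$, fewer than $q$ quotes equal $y$. If there is at least one, then $S_k<1$. If there is none, every quote with $\epsilon_i\le\tau/2$ equals $y+\tau$, so $N_k\ge cm>4q$ for all such $k$ w.h.p.

This proves (i). The last two claims follow from (3). Indeed, $U_{kh}\in J$ implies $U_t\le2/c_0$ throughout the block, and $U_t^\alpha\in[2,3]$ at some time in the block implies $\mathbf 1_k=1$. ∎

For $q\asymp n^{1/(\alpha+4)}$ and $m=\lfloor n/q^3\rfloor$, Lemma 1 applies and

$$r\asymp 1/q,\qquad h/r^2\asymp1/q,\qquad r/h\asymp q^2,\qquad \textstyle\sum_k\mathbf 1_k=O_{\mathbb P}(q^2). \tag{4}$$

Put $G_\theta(x)=(\alpha\theta)^2x^{2\theta-2/\alpha}$.

**Lemma 2.** *Assume (P) and (N), and let $q\asymp n^{1/(\alpha+4)}$ be deterministic. Uniformly in $\theta\in\Theta$,*

$$\Psi(\theta)=\frac h{r^2}\sum_{k:\,\mathbf 1_k=1}w_k\,\sigma^2_{(k+1)h}\,G_\theta\big(U_{(k+1)h}^\alpha\big)+O_{\mathbb P}(1).$$

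**Proof.** Let $\varphi_\theta(x)=x^\theta\chi(x)$, where $\chi$ is smooth, has compact support in $(0,\infty)$, and equals one near $[c_0^{\alpha_1},c_0^{-\alpha_1}]$. Fix $k$, and put $t=(k+1)h$, $u=U_t$ and $y=X_t+v_t$. For $j=1,\dots,4$, let $qS_j^*$ count the $i\in B_{k+j}$ with $X_{i/n}+\epsilon_i\le y$. Define

$$\zeta_k(\theta)=\mathbf 1\{u\in J\}\big(\varphi_\theta(S_3^*)-\varphi_\theta(S_2^*)\big)\big(\varphi_\theta(S_4^*)-\varphi_\theta(S_1^*)\big).$$

By Lemma 1 and (2), $\Psi=\sum_kw_k\zeta_k$ w.h.p.

1\. *Conditional mean.* Let $u\in J$ and $D_i=(X_t-X_{i/n})/r$. Denote by $\overline D_j$ and $\overline{D^2}_j$ the averages over $B_{k+j}$, and by $D^*$ the maximum of $|D_i|$ over the four blocks. All conditional $L^l$-norms of $D^*$ are $O(q^{-1/2})$. The event $D^*>c_0/2$ has conditional probability smaller than any power of $n$, so it can be ignored.

Given $\mathcal F_1\vee\mathcal G_t$, the $qS_j^*$ are independent sums of Bernoulli variables with success probabilities $F(r(u+D_i))$. By (N),

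$$F(r(u+D_i))/p=F(ru)/p+(u+D_i)^\alpha-u^\alpha+O(r|D_i|),\qquad F(ru)/p=u^\alpha+O(r).$$

The variance of $S_j^*$ is a term of order $1/q$ that does not depend on $j$, plus $O(D^*/q)$. Its third absolute central moment is $O(q^{-3/2})$. Taylor's formula therefore gives

$$\mathbb E[\varphi_\theta(S_j^*)\,|\,\mathcal F_1\vee\mathcal G_t]=b_0+b_1\overline D_j+b_2(\overline D_j)^2+b_3\overline{D^2}_j+O\big(D^{*3}+D^*/q+q^{-3/2}\big).$$

The $b_l$ are bounded, $\mathcal G_t$-measurable and the same for all $j$, and $b_1=\alpha\theta u^{\alpha\theta-1}+O(1/q)$.

The four counts are conditionally independent and $b_0$ cancels. Hence the conditional mean of $\zeta_k$ is

$$b_1^2(\overline D_3-\overline D_2)(\overline D_4-\overline D_1)+\text{a cubic form in the }D_i,$$

up to a term of conditional $L^1$-norm $O(q^{-2})$. By (2), we may replace $D_i$ with $\sigma_t(W_t-W_{i/n})/r$ within the same error. The cubic form then has mean zero. Every Brownian increment entering $\overline D_3-\overline D_2$ has duration $h$ and is nested in every increment entering $\overline D_4-\overline D_1$. Thus, uniformly in $\theta$,

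$$\mathbb E[\zeta_k(\theta)|\mathcal G_t]=\frac h{r^2}\sigma_t^2G_\theta(u^\alpha)+O(q^{-2}).$$

By Lemma 1, these errors sum to $O_{\mathbb P}(1)$.

2\. *Fluctuations.* The functions $\varphi_\theta$ and $\partial_\theta\varphi_\theta$ are Lipschitz. Hence $\zeta_k$ and $\partial_\theta\zeta_k$ have conditional second moments $O(q^{-2})\mathbf 1\{u\in J\}$. The weight $w_k$ is bounded and $\mathcal G_t$-measurable, so $\sum_kw_k(\zeta_k-\mathbb E[\zeta_k|\mathcal G_{(k+1)h}])$ splits into four martingales according to $k$ modulo 4. By Lemma 1 and (4), this sum and its $\theta$-derivative are bounded in $L^2$. The inequality

$$\sup_\Theta|g|\lesssim\int_\Theta(|g|+|g'|) \tag{5}$$

makes the bound uniform in $\theta$. ∎

**Theorem 1.** *Let $\tau$ be fixed and let $X$ satisfy (P). The estimator $\hat\alpha$ with data-driven $q$ satisfies*

$$\lim_{z\to\infty}\ \limsup_{n\to\infty}\ \sup_{F\text{ satisfying (N)}}\mathbb P\Big(\big\{n^{1/(\alpha+4)}|\hat\alpha-\alpha|>z\big\}\cap\Omega_0\Big)=0 .$$

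**Proof.** In the first two steps, $q\asymp n^{1/(\alpha+4)}$ is deterministic.

1\. *The unknown volatility drops out.* Let $\Gamma_\theta$ be the antiderivative of $G_\theta$ that vanishes at 1. The recursion for $\bar S_k$ gives

$$w_kG_\theta(\bar S_k)=q\big(\Gamma_\theta(\bar S_{k+1})-\Gamma_\theta(\bar S_k)\big)+O(\mathbf 1_k/q).$$

Multiply by $\sigma^2_{(k+1)h}$ and sum by parts. Apart from bounded boundary terms, the differences of $\Gamma_\theta$ produce

$$-\sum_k\Gamma_\theta(\bar S_{k+1})\big(\sigma^2_{(k+2)h}-\sigma^2_{(k+1)h}\big).$$

This is the integral of a bounded predictable process against $\sigma^2$. It is bounded in $L^2$, and so is its $\theta$-derivative. By (4) and (5), uniformly in $\theta$,

$$\frac h{r^2}\sum_kw_k\sigma^2_{(k+1)h}G_\theta(\bar S_k)=O_{\mathbb P}(1).$$

Subtract this from the expansion in Lemma 2. On $[1/2,5]$, the ratio $G_\theta'/(\theta-1/\alpha)$ lies between two positive constants. By Lemma 1, $U^\alpha_{(k+1)h}=S_k+o(1)$ whenever $\mathbf 1_k=1$. The mean value theorem now yields $\Psi(1/\alpha)=O_{\mathbb P}(1)$ and, uniformly in $\theta$,

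$$|\Psi(\theta)|\ge q\,|\theta-1/\alpha|\Big(cq^{-2}\sum_kw_k^2-o_{\mathbb P}(1)\Big)-O_{\mathbb P}(1). \tag{6}$$

2\. *The weights do not degenerate.* Take a smooth, nonzero $\psi\ge0$ with compact support in $(1,4^{1/\alpha_1})$, and put $\Phi(u,x)=\psi(u)(u^\alpha-x)^2$. Apply Itô's formula to $\Phi(U_t,\bar S_k)$ on each block $k\le M-5$, and sum. The updates of $\bar S_k$ contribute $O(q^{-1}\sum_k|w_k|)$. By (3), the integral against $dX$ is $O_{\mathbb P}(r^{-1/2})$. The second-order term is $(2r^2)^{-1}\int\partial_u^2\Phi\,\sigma_t^2dt$, where

$$\partial_u^2\Phi(u,x)\ge c\psi(u)-C\,\mathbf 1\{u\in\operatorname{supp}\psi\}\,|u^\alpha-x|.$$

If $U_t\in\operatorname{supp}\psi$ at a time in block $k$, Lemma 1 gives $\mathbf 1_k=1$ and $|U_t^\alpha-\bar S_k|\le|w_k|+o(1)$. Since $\Phi$ is bounded, it follows that

$$\frac1{r^2}\int_0^1\psi(U_t)\,dt\lesssim\frac1q\sum_k|w_k|+o_{\mathbb P}(q).$$

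By (3), $\sum_k|w_k|\ge cLq^2-o_{\mathbb P}(q^2)$. The Cauchy–Schwarz inequality and (4) then show that $q^2/\sum_kw_k^2$ is tight on $\Omega_0$. As $|\Psi(\hat\theta)|\le|\Psi(1/\alpha)|$, inequality (6) gives $\hat\theta-1/\alpha=O_{\mathbb P}(1/q)$ on $\Omega_0$.

3\. *The pilot.* For $(m_0,q_0)$ we have $\sqrt h/r\lesssim n^{-1/4}$, so Lemma 1 applies. On $\Omega_0$ it gives $\log\hat\pi=\alpha^{-1}\log(q_0/m_0)+O_{\mathbb P}(1)$, and hence $\tilde\alpha-\alpha=O_{\mathbb P}(1/\log n)$. Outside a subset of $\Omega_0$ of arbitrarily small probability, $q$ is thus one of a bounded number of deterministic values of order $n^{1/(\alpha+4)}$. A union bound finishes the proof. ∎

## 4. Optimality of the Rate

The rate cannot be improved even when the price is known to be a standard Brownian motion. The reason is that a slight bending of the price path near the grid imitates a change of $\alpha$.

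**Theorem 2.** *Let $\tau$ be fixed, $X=W$ and $\alpha\in[\alpha_0,\alpha_1)$. Let $F_0(v)=1\wedge(2v/\tau)^\alpha$ or, if $\alpha\le1$, let $F_0$ be a Gamma law with shape $\alpha$. If $K$ is large enough, there are $c_*>0$ and laws $F_{1,n}$ satisfying (N) with tail parameter $\alpha+c_*n^{-1/(\alpha+4)}$ such that the following holds for large $n$. Every estimator of the tail parameter has error at least $\frac12c_*n^{-1/(\alpha+4)}$ with probability at least $1/4$ under $F_0$ or under $F_{1,n}$.*

**Proof.** It suffices to bound the Hellinger distance between the two laws of the data by $1/2$. Put $r=n^{-1/(\alpha+4)}$ and $\varepsilon=c_*r$.

1\. *The alternative.* Let $\lambda$ be smooth, with $\lambda=\log$ on $(0,1/2]$, $\log\le\lambda\le0$ on $(0,1]$, and $\lambda=0$ on $[1,\infty)$. Set $F_1(v)=F_0(v)e^{\varepsilon\lambda(v/r)}$. Its density is

$$(\alpha+\varepsilon)\,\eta r^{-\varepsilon}v^{\alpha+\varepsilon-1}(1+O(v)).$$

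For $v\le r/2$ this follows by differentiation. For $v>r/2$, use $\varepsilon(1+|\log(v/r)|)\lesssim v$. Since $r^{-\varepsilon}\to1$, condition (N) holds.

We pass from $F_0$ to $F_1$ one scale at a time. Choose a smooth $\chi\ge0$ supported in $[1/2,2]$ with $\sum_{j\ge0}\chi(2^ju)=1$ on $(0,1]$. Put $r_j=2^{-j}r$ and

$$F^{(j)}(v)=F_0(v)\exp\Big(\varepsilon\lambda(v/r)\sum_{l<j}\chi(v/r_l)\Big),\qquad 0\le j\le j^*,$$

where $r_{j^*}\asymp n^{-1/(\alpha+2)}\log^2n$. These are distribution functions for large $n$, because $\varepsilon j^*\to0$. Let $P_j$ be the law of the data under $F^{(j)}$.

2\. *One scale.* Fix $j<j^*$ and put $e=\varepsilon(1+j)$. On $[r_j/8,4r_j]$, the function $\log F^{(j)}$ has first derivative of exact order $1/r_j$ and second derivative $O(r_j^{-2})$. Hence, for small $v$,

$$F^{(j+1)}(v)=F^{(j)}(v+g(v)),\qquad \operatorname{supp}g\subset[r_j/2,2r_j],\quad |g|\lesssim er_j,\quad|g'|\lesssim e.$$

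Let $\delta=(nr_j^{\alpha-2})^{-1/2}$. Put $\gamma_t=g(v_t)$ for $t\ge0$, $\gamma_t=0$ for $t<0$, and

$$\bar\gamma_t=\delta^{-1}\int_{t-\delta}^t\gamma_{t'}\,dt'.$$

Since $r_j^2/\delta\gtrsim\log^2n$, the path $W$ moves by at most $r_j/8$ within any time $\delta$, except with probability smaller than any power of $n$. Outside this exception, $\gamma_t-\gamma_{t-t'}$ vanishes for $t'\le\delta$ unless $v_{t-t'}\in[r_j/4,3r_j]$. Use the independence of increments and $\mathbb P(v_t\le u)\lesssim u/\sqrt t$. For all $0\le t'\le\delta$, we get

$$\int_0^1\mathbb E(\gamma_t-\gamma_{t-t'})^2dt+\frac1n\sum_{i=1}^n\mathbb E(\gamma_{i/n}-\gamma_{i/n-t'})^2\lesssim e^2\delta r_j. \tag{7}$$

Let $Q$ be the law of the data with price $W-\bar\gamma$ and noise $F^{(j)}$. The process $\bar\gamma$ is adapted, with bounded derivative $(\gamma_t-\gamma_{t-\delta})/\delta$. By Girsanov's theorem, the relative entropy of the law of $W-\bar\gamma$ with respect to Wiener measure is at most $\frac12\mathbb E\int(\bar\gamma_t')^2dt$. Therefore (7) gives

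$$\mathsf d^2(Q,P_j)\lesssim e^2r_j/\delta=e^2(nr_j^\alpha)^{1/2}.$$

Next compare $Q$ with $P_{j+1}$ conditionally on a non-exceptional path $W$. The laws of a quote at time $t$ agree unless $v_t\in[r_j/4,3r_j]$. In that case we pass through the law with noise $F^{(j)}$ and distance $v_t+\gamma_t$ to the grid.

- Changing the distance from $v_t+\bar\gamma_t$ to $v_t+\gamma_t$ costs $O(r_j^{\alpha-2}(\bar\gamma_t-\gamma_t)^2)$ in $\mathsf d^2$, since the Fisher information of a quote is $O(r_j^{\alpha-2})$ there.
- The lowest tick now has the same probability as under $P_{j+1}$. For the first choice of $F_0$ only two ticks are possible, so the laws agree.
- For Gamma noise, the higher ticks cost a further $O(\gamma_t^2)$. Indeed, the second tick has probability bounded away from zero, and $\int_\tau^\infty f_0'^2/f_0<\infty$.

Convexity, subadditivity, Jensen's inequality and (7) yield

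$$\mathsf d^2(Q,P_{j+1})\lesssim e^2(nr_j^\alpha)^{1/2}+e^2nr_j^3,$$

where the last term occurs only for Gamma noise.

3\. *Summation.* The first terms contribute

$$\sum_j\varepsilon(1+j)(nr_j^\alpha)^{1/4}\lesssim\varepsilon(nr^\alpha)^{1/4}=c_*$$

to $\mathsf d(P_0,P_{j^*})$. The Gamma terms contribute $O(\varepsilon(nr^3)^{1/2})=O(c_*r^{(1-\alpha)/2})$, which is $O(c_*)$ for $\alpha\le1$.

Finally, $F^{(j^*)}$ and $F_1$ differ only on $(0,2r_{j^*}]$, where $|\log(F_1/F^{(j^*)})|\le\varepsilon|\log(v/r)|$. Comparing them along the same path $W$ bounds the remaining squared distance by $Cn\varepsilon^2r_{j^*}^{1+\alpha}\log^2n$. This tends to zero because $2/(\alpha+4)>1/(\alpha+2)$. The total distance is at most $Cc_*+o(1)$, and we choose $c_*$ small. ∎

## 5. Implications for Volatility Estimation

Now let $\tau=\tau_n$. Fix $\alpha\in(0,2)$ and an integer $s\ge2$, and replace (N) with:

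**(N$_s$)** On $(0,1]$ the noise has density $v^{\alpha-1}\ell(v)$, where $\ell\in C^s[0,1]$, $\ell\ge1/K$ and $|\ell^{(i)}|\le K$ for $i\le s$.

In this section all bounds are also uniform over (P). Put

$$\rho_n=n^{-1/(\alpha+2)}\vee n^{-1/4}\tau^{(2-\alpha)/4},\qquad \Lambda=\log n\,\log\log n,\qquad R=\lceil\log n\rceil.$$

We replace block minima with low block quantiles of jittered quotes. Jittering discrete data for quantile estimation is due to Machado and Santos Silva (2005). Here it is iterated in order to exploit the classical approximation properties of B-splines.

Let $\Sigma_j$ denote a sum of $j$ independent uniform variables on $(0,1)$, with density $b_j$. Add an independent copy of $\tau\Sigma_{R-1}$ to each $Y_i$, and call the result $\tilde Y_i$. With $Z_k$ the $q$-th smallest $\tilde Y_i$ in $B_k$, set

$$\widehat{IV}=\sum_{k=0}^{M-4}(Z_{k+2}-Z_{k+1})(Z_{k+3}-Z_k).$$

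For the tuning, let $\delta=\tau\vee n^{-1/4}$. Let $\check\pi$ be the fraction of the first $\lfloor n\delta^2/\log n\rfloor$ quotes that lie within $2\delta$ of their minimum. Let $\check\alpha$ be $\lceil\log\check\pi\rceil/\log\delta$, truncated to $[0,2]$, and take

$$z=\Lambda\big(\tau\vee n^{-1/(\check\alpha+2)}\big),\qquad m=\lceil\sqrt n\,z^{1-\check\alpha/2}\rceil,\qquad q=\lceil\sqrt n\,z^{1+\check\alpha/2}\rceil.$$

The next lemma shows that rounding is almost invisible at height $z$ above the price. Let $H(x,y)$ be the distribution function of $\tilde Y_i$ at $y$, given $X_{i/n}=x$. Put $G(u)=\mathbb EF(u-\tau\Sigma_R)$ and $\gamma=\tau^{s-1}+1/n$.

**Lemma 3.** *Assume (N$_s$), and let $z\to0$ be deterministic with $z\ge\Lambda\tau\vee n^{-1/2}$. For fixed $C_1$, on the strip $z/C_1\le y-x\le C_1z$, the partial derivatives of $H(x,y)-G(y-x)$ of order $i=0,1,2$ are $O(z^{\alpha-1}\tau^{2-i}\gamma)$.*

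**Proof.** We have $H-G=\mathcal A_RF$, where, with $u=y-x$,

$$\mathcal A_Rg=\mathbb Eg\big(\tau\lfloor y/\tau-\Sigma_{R-1}\rfloor-x\big)-\mathbb Eg(u-\tau\Sigma_R)=\sum_kg(k\tau-x)\,b_R(y/\tau-k)-\mathbb Eg(u-\tau\Sigma_R).$$

We first show that

$$|\mathcal A_Rg|\le\tau^j\sup_{[u-R\tau,u]}|g^{(j)}|,\qquad 1\le j\le R. \tag{8}$$

For $j=1$, note that the two random arguments of $g$ differ by at most $\tau$. For $j\ge2$, fix $u$. The sum over $k$ is then a continuous periodic function of $y/\tau$. Its $l$-th Fourier coefficient is $T_l^Rg(u)$, where

$$T_lg(u)=\int_0^1g(u-\tau t)e^{-2\pi\mathrm i lt}dt.$$

The coefficient with $l=0$ is the subtracted expectation. For $l\ne0$, we have $|T_lg|\le\sup|g|$, and integration by parts gives $|T_lg|\le\tau\sup|g'|/(\pi|l|)$. Use the second bound $j$ times and sum over $l\neq0$ to get (8).

Since $b_R'(t)=b_{R-1}(t)-b_{R-1}(t-1)$,

$$\partial_x\mathcal A_Rg=-\mathcal A_Rg',\qquad \partial_y\mathcal A_Rg=\mathcal A_{R-1}\big[(g-g(\cdot-\tau))/\tau\big].$$

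Thus derivatives of order $i\le 2$ are bounded by $\tau^{j-i}\sup|g^{(j)}|$ for $i<j\le R$.

Expand $\ell$ at zero to write $F=F_a+F_b$, where $F_a$ is a linear combination of $v^\alpha,\dots,v^{\alpha+s-1}$ and $|F_b^{(s+1)}(v)|\lesssim v^{\alpha-1}$. For $F_b$, take $j=s+1$. For $F_a$, take $j=R$ and use $|F_a^{(R)}(v)|\lesssim R!\,v^{\alpha-R}$. The resulting bound is $z^{\alpha-1}\tau^{2-i}$ times $CR^2z^{-1}(CR\tau/z)^{R-2}$. The latter factor is $O(1/n)$, because $R\tau/z\to0$. ∎

**Theorem 3.** *Let $\tau\le(\log n)^{-2}$. Uniformly over (P) and (N$_s$),*

$$\widehat{IV}-IV=O_{\mathbb P}\big(\Lambda^{(2-\alpha)/4}\rho_n+\tau^{s+1}\big).$$

*The estimator does not depend on $\alpha$, $s$ or $K$, and $\Lambda^{(2-\alpha)/4}=o(\sqrt{\log n})$.*

**Proof.** 1\. *Tuning.* W.h.p., $X$ stays within $\delta/4$ of $X_0$ on the pilot window, and some $\epsilon_i$ there is at most $\delta/4$. Then $\check\pi$ counts all quotes with $\epsilon_i\le\delta/2$ and none with $\epsilon_i>4\delta$. Since $n\delta^{2+\alpha}/\log n\to\infty$, we get $\check\pi\asymp\delta^\alpha$ w.h.p.

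Hence $\check\alpha$ takes one of boundedly many values, all within $C/\log(1/\delta)$ of $\alpha$. By a union bound we may treat the tuning as deterministic, with

$$z\asymp\Lambda(\tau\vee n^{-1/(\alpha+2)}),\qquad p=q/m\asymp z^\alpha,\qquad \sqrt h\asymp z/\sqrt q\asymp\Lambda^{(2-\alpha)/4}\rho_n,\qquad q/\log n\to\infty.$$

2\. *Quantile curves.* On the strip of Lemma 3, $G'\asymp z^{\alpha-1}$ and $|G''|\lesssim z^{\alpha-2}$. So $\kappa=-\partial_xH/\partial_yH$ satisfies $|\kappa-1|\lesssim\tau\gamma$ and $|\nabla\kappa|\lesssim1$.

Let $Q(x,\nu)$ be the $\nu$-quantile of $H(x,\cdot)$. For large $C_1$, the quantiles with $\nu\in[p/2,2p]$ lie in the strip. There $\partial_xQ=\kappa(x,Q)$ and $\partial_\nu Q\asymp z/p$. In particular, $\phi=Q(\cdot,p)$ satisfies

$$|\phi'-1|\lesssim\tau\gamma,\qquad|\phi''|\lesssim1,\qquad\phi(x+\tau)=\phi(x)+\tau. \tag{9}$$

Write $\tilde Y_i=Q(X_{i/n},V_i)$, with i.i.d. uniform $V_i$ independent of $\mathcal F_1$. Let the $V_i$ play the role of the noise in $\mathcal G_t$, and let $V_i^*$ be $V_i$ truncated to $[p/2,2p]$. For $d=(d_i)_{i\in B_k}$, let $O_k(x,d)$ be the $q$-th smallest of the values $Q(x+d_i,V_i^*)-\phi(x)$.

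W.h.p., the $q$-th smallest $V_i$ lies in $[3p/4,3p/2]$ on every block, and $X$ moves by $o(z)$ on every block. The truncation then does not affect the order statistic, so

$$Z_k=\phi(X_{kh})+O_k\big(X_{kh},(X_{i/n}-X_{kh})_{i\in B_k}\big).$$

Let $\xi_k$ be $z/p$ times the distance between $p$ and the $q$-th smallest $V_i^*$ in $B_k$. The moments of the Beta law give $\|\xi_k\|_4\lesssim\sqrt h$. The map $O_k$ is Lipschitz in $d$ for the maximum norm, and $|O_k|\lesssim|d|_\infty+\xi_k$.

At almost every $x$, the derivative $\partial_xO_k$ is that of one of the curves attaining the order statistic. It therefore equals $\kappa(x+d_i,\phi(x)+O_k)-\kappa(x,\phi(x))$ for some $i$. Thus $|\partial_xO_k|\lesssim|d|_\infty+\xi_k$ as well.

3\. *Martingale structure.* By (2), replacing $X_{i/n}-X_{kh}$ with $\sigma_{kh}(W_{i/n}-W_{kh})$ changes $O_k$ by $O(h)$ in $L^4$. After this replacement, $O_k=\mu(X_{kh},\sigma_{kh})+\zeta_k$, where $\mathbb E[\zeta_k|\mathcal G_{kh}]=0$ and $\|\zeta_k\|_4\lesssim\sqrt h$. By step 2, the function $\mu$ has Lipschitz constant $O(\sqrt h)$.

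Put $e_k=\int_{kh}^{(k+1)h}\phi'(X_t)\sigma_tdW_t$. Then (9) and (P) give

$$Z_{k+1}-Z_k=e_k+\zeta_{k+1}-\zeta_k+O_{L^2}(h).$$

The remainders contribute $O_{\mathbb P}(\sqrt h)$ to $\widehat{IV}$. So do all products of variables with different indices, since they are martingale differences. The remaining part of the $k$-th summand is

$$e_{k+1}^2-\zeta_{k+1}e_{k+1}+\zeta_{k+2}e_{k+2},$$

whose last two terms telescope. Hence

$$\widehat{IV}=\int_0^1\phi'(X_t)^2\sigma_t^2dt+O_{\mathbb P}(\sqrt h).$$

4\. *Bias.* By (9), there is a $\tau$-periodic function $\beta$ with $\beta''=\phi'-1$ and $|\beta|+|\beta'|\lesssim\tau^2\gamma$. Itô's formula gives $\int_0^1(\phi'(X_t)-1)\sigma_t^2dt=O_{\mathbb P}(\tau^2\gamma)$. Also $(\phi'-1)^2\lesssim\tau^2\gamma$. Since $\tau^2\gamma\le\tau^{s+1}+1/n$, the proof is complete. ∎

**Theorem 4.** *For $K$ large enough, there is $c>0$ such that, for every sequence $\tau=\tau_n\in(0,1]$,*

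$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{\text{(P)},\,\text{(N}_s)}\mathbb P\big(|\hat T-IV|\ge c(\rho_n+\tau^{s+1})\big)>0.$$

*The bound $c\rho_n$ already holds for constant volatility and known Gamma noise.*

**Proof.** Let $X_0$ be uniform on $[0,\tau]$ and let the noise be $\Gamma(\alpha,1)$. It suffices to treat the two terms separately.

1\. *The term $\rho_n$.* Let $X=X_0+\sigma W$ with $\sigma\in[1,2]$, and reveal $X_0$. We show that the Fisher information $\mathcal I$ for $\log\sigma$ is $O(\rho_n^{-2})$. The laws for $\sigma=1$ and $\sigma=1+c\rho_n$ are then within Hellinger distance $1/2$ for small $c$.

Let $P_x$ be the law of one quote given the price $x$, and let $d(x)$ be the distance from $x$ to $\tau\mathbb Z$. Then

$$\mathsf d^2(P_x,P_{x+u})\lesssim|u|^\alpha\wedge u^2d(x)^{\alpha-2}. \tag{10}$$

The first bound holds already before rounding: for $|u|\le1$, the squared distance is at most $2F(2|u|)+u^2\int_{|u|}^\infty f'^2/f$. It implies the second bound when $|u|>d(x)/2$. For $|u|\le d(x)/2$, use that the Fisher information at distance $v$ below a grid point is at most $f(v)^2/F(v)+\int_v^\infty f'^2/f\lesssim v^{\alpha-2}$.

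Extend the sample to dyadic size, and use the finite Lévy–Ciesielski expansion of $(W_{i/n})$. It consists of a linear term and, for each dyadic length $l$, of $O(1/l)$ tent functions with disjoint supports of length $l$ and height $\sqrt l/2$. The coefficients $\xi$ are i.i.d. standard normal. The score of the data is the conditional expectation of $\sum(\xi^2-1)$.

Apply Minkowski's inequality over $l$. For the term of length $l$, also reveal all coefficients of the other lengths, which can only increase its $L^2$-norm. The pairs consisting of one coefficient and the quotes in its support are then independent.

Consider one such pair, with conditional density $p_\xi$ of the quotes, and let $\xi'$ be an independent copy of $\xi$. We have

$$\mathbb E_\xi[(\xi^2-1)p_\xi]=\tfrac12\mathbb E_{\xi,\xi'}[(\xi^2-\xi'^2)(p_\xi-p_{\xi'})].$$

Factor $p_\xi-p_{\xi'}$ into the difference and the sum of the square roots, and apply the Cauchy–Schwarz inequality. This gives

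$$\mathbb E\big(\mathbb E[\xi^2-1\,|\,\text{revealed data}]\big)^2\le\mathbb E\big[(\xi^2-\xi'^2)^2\,\mathsf d^2(p_\xi,p_{\xi'})\big]. \tag{11}$$

Let $x$ be the price at the left end of the support. Let $\omega$ be the largest deviation from $x$ of the two paths on the support. Its $L^j$-norms are $O(\sqrt l)$. Moreover, $d(x)$ is uniform on $[0,\tau/2]$ and independent of $(\omega,\xi,\xi')$. By (10),

$$\mathsf d^2(p_\xi,p_{\xi'})\lesssim1\wedge nl\omega^\alpha\wedge nl\omega^2d(x)^{\alpha-2}.$$

Choose $b\in(1/2,1)$ with $b(2-\alpha)<1$, and use $1\wedge y\le y^b$. The right side of (11) is then at most a constant times

$$1\wedge nl^{1+\alpha/2}\wedge(nl^2\tau^{\alpha-2})^b\ \le\ 1\wedge(l/\rho_n^2)^{b'},\qquad b'=2b\wedge(1+\alpha/2)>1.$$

Summing over dyadic $l$ gives

$$\sqrt{\mathcal I}\lesssim1+\sum_ll^{-1/2}\big(1\wedge(l/\rho_n^2)^{b'/2}\big)\lesssim\rho_n^{-1}.$$

2\. *The term $\tau^{s+1}$.* Let $X=X_0+W$ and $\phi(x)=x+c_1\tau^{s+1}\sin(2\pi x/\tau)$, with $c_1$ small. The function $\phi$ is increasing and satisfies $\phi(k\tau-x)=k\tau-\phi(x)$. Therefore

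$$\phi(X_{i/n})+\phi(\epsilon_i)\le k\tau\iff X_{i/n}+\epsilon_i\le k\tau.$$

The price $\phi(X)$ with noise $\phi(\epsilon_i)$ thus produces exactly the same quotes.

The derivatives of $\phi'-1$ up to order $s\ge2$ are $O(c_1)$, so $\phi(X)$ satisfies (P). With $\psi=\phi^{-1}$, the new noise density is $v^{\alpha-1}$ times $(\psi(v)/v)^{\alpha-1}\ell(\psi(v))\psi'(v)$. Since $\psi(v)/v=\int_0^1\psi'(tv)\,dt$, it satisfies (N$_s$).

The integrated volatility of $\phi(X)$ exceeds that of $X$ by at least $4\pi c_1\tau^s\,\Xi$, where $\Xi=\int_0^1\cos(2\pi X_t/\tau)\,dt$. The variable $\Xi$ is symmetric, and

$$\mathbb E\,\Xi^2=\tfrac12\int_0^1\!\!\int_0^1e^{-2\pi^2|t-t'|/\tau^2}dt\,dt'\gtrsim\tau^2.$$

Itô's formula gives $\mathbb E\,\Xi^4\lesssim\tau^4$. By the Paley–Zygmund inequality, $\mathbb P(\Xi\ge c\tau)\ge c$. On this event, any estimator has an error of at least $c'\tau^{s+1}$ in one of the two models. ∎

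For a fixed tick, step 2 shows that $IV$ is not identified under (P) and (N$_s$). The construction makes the observation of Li and Mykland (2007) explicit within the additive noise model. It uses a volatility that depends on the position of the price in the grid. Such a deformation leaves $\alpha$ unchanged, in line with Theorem 1. Step 1 shows that at a fixed tick, even known Gamma noise and constant volatility do not allow a rate faster than $n^{-1/4}$.

## 6. Conclusion

Quotes on a fixed tick grid determine the noise tail parameter without a parametric noise model, provided that the price reaches the grid. Under (P) and (N), the optimal rate is $n^{-1/(\alpha+4)}$. A small $\alpha$ improves the rate for the volatility only when the tick is small, and the rate $n^{-1/(\alpha+2)}$ requires $\tau=O(n^{-1/(\alpha+2)})$.

The results assume continuous prices, i.i.d. noise, equidistant times, and rounding on the scale on which the noise is additive. We have not proved a limit distribution for $\hat\alpha$, nor studied its finite-sample behaviour. We also do not know whether the logarithmic factor in Theorem 3 can be removed.
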